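\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathsf T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\F}{\mathrm F}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

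\title{\bf A Pinsker Theorem for Gaussian Matrix Factor Models:\\ From Tucker to Modewise Additive Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tucker models and modewise additive factor models (MAFM) for matrix time series are fitted by opposite projections and have different error rates. We show that both rates are cases of one minimax formula. The row factors are Gaussian with arbitrary dependence across rows and dates. The noise is Gaussian and serially independent, with an unknown covariance within a fixed spectral distance of $\sigma^2I$. For fixed ranks and a growing number of columns, we determine the local minimax rate for the loading space whenever the formula tends to zero and a concentration condition holds. If serial dependence is confined to directions well above the noise level, we also determine the constant: exactly when the noise covariance averaged over columns is at most $\sigma^2I$, and within a factor of two otherwise. With one factor, the optimal procedure keeps the part of the factor explained by other dates and applies Pinsker weights to the rest. A convex program attains the bound without knowing the factor law. This last result requires comparable dimensions $d$, a sample size $n\gg d$, regular stationary factors that are serially independent or have a nonvanishing predictable share, and strength conditions that allow $n=O(d^3)$ for pervasive factors.
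\end{abstract}

\section{Introduction}\label{sec:intro}

A factor model summarizes a large panel by latent series, and its loadings describe how each unit responds to them. In the approximate factor model of \citet{CR83}, the noise covariance is unknown and only its eigenvalues are bounded. Principal components then carry a bias that does not shrink with the sample size, and inference on loadings must restrict how fast the sample grows \citep{Bai03}. A second line of work avoids the bias by using only lagged autocovariances, which requires serially dependent factors \citep{LYB11}.

For matrix observations, the standard choice is the multiplicative Tucker model, in which a few global factors drive every entry \citep{WLC19,CF23}. One loading space is estimated after projecting the data \emph{onto} the other \citep{Yu22,Han24}. With $n$ observations of size $d\times d$ and pervasive factors, the error is of order $d^{-2}+(nd)^{-1/2}$. Several recent models give rows and columns effects of their own \citep{Yuan23,LLC26}. \citet{CHLX25} study the modewise additive factor model (MAFM)
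\begin{equation}\label{eq:model}
X_t=F_tA^\top+BG_t^\top+E_t\in\RR^{d_1\times d_2},\qquad t=1,\dots,n,
\end{equation}
with factors $F_t\in\RR^{d_1\times r_1}$ and $G_t\in\RR^{d_2\times r_2}$. Their spectral start, MINE, is refined by COMPAS, which projects \emph{off} the other loading space. For factors with independent rows they give the rate $d^{-1}+(nd)^{-1/2}$. They point out that its first term is worse than in the Tucker model, and they argue that the full orthogonal complement should be used.

Three questions arise. Is the larger bias a property of the model or of the estimator? Which projection is best? How should contemporaneous and lagged moments be combined? Model \eqref{eq:model} is the natural place to ask them once the rows of $F_t$ may be dependent. It then contains the Tucker model ($r_2=0$ and $F_t$ confined to a few cross-sectional directions), the vector model ($r_2=0$, $d_1=1$), and mixtures of global and row-specific factors.

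In this paper, we answer these questions for centered Gaussian factors and serially independent Gaussian noise whose covariance satisfies $\|\Sigma-\sigma^2I\|\le\beta$. The answer is simplest for one row factor. Project the factor off the columns of $B$, add white noise of variance $\sigma^2$, and predict each date from all the others. Let $\pi$ be the total variance explained, and let $h_1\ge h_2\ge\cdots$ be the eigenvalues of the covariance left unexplained; \eqref{eq:GH} gives the precise definitions. Define $R$ by
\begin{equation}\label{eq:pinsker}
\frac1R=\min_{\tau\ge0}\Big\{\frac{\tau^2}{\beta^2}+\frac{n}{\sigma^2d_2}\Big(\pi+\sum_i\frac{(h_i-\tau)_+^2}{h_i}\Big)\Big\}.
\end{equation}
Suppose $d_2\to\infty$, $R\to0$, and a concentration condition holds. Theorem~\ref{thm:minimax} shows that $R$ is the order of the local minimax squared error for the loading space, without any stationarity assumption. If serial dependence occurs only well above the noise level, $R$ is the exact asymptotic risk under a normalization of the noise variance, and is within a factor of two of the risk without it. The theorem covers any fixed number of factors. For one factor with total variance of order $d^2$ and $d_1\asymp d_2\asymp d$, the formula gives the following orders.

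\begin{center}
\begin{tabular}{ll}
\toprule
Row factor & Order of $\sqrt R$\\
\midrule
i.i.d., variance spread evenly over $k$ directions & $k/d^2+(nd)^{-1/2}$\\
i.i.d., eigenvalues $\asymp d(d/i)^\alpha$, $0<\alpha<1$, $d\le n\le d^{2+\alpha}$ & $d^{-1}(d/n)^{\alpha/(1+\alpha)}$\\
a fixed share of the variance explained by other dates & $(nd)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The first line contains the Tucker rate ($k=1$) and the additive rate ($k\asymp d$). The second is a continuum of intermediate rates. The third has no bias term.

We also construct a feasible estimator, in which a convex program chooses weights over row directions, leads and lags. It attains $R$, including the constant, and its optimal value provides a confidence ball (Theorem~\ref{thm:adapt}). This result needs known $\sigma^2$ and $\beta$, $n\gg d_1\asymp d_2$, and regular stationary factors that are serially independent or have a nonvanishing predictable share. The column factors, if present, must be weakly dependent and sufficiently strong.

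The form of the solution goes back to \citet{Pin80}, and the matching of a linear estimator with a hardest subfamily to \citet{Don94}. \citet{AK21} use that principle to weight slightly invalid moment conditions, which is the closest idea to ours. For loading and singular spaces, minimax rates under independent noise entries appear in \citet{ZCW22} and \citet{Han24}. \citet{LY25} study weighted principal components under dependent noise. The bias caused by the noise covariance still limits the sample size in recent inference for matrix factor models \citep{Groups26}. We are not aware of an earlier minimax formula in terms of the factor covariance when the noise covariance is unknown.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\preceq$ for the Loewner order, and $\sym(S)=(S+S^\top)/2$. The projection off the column space of $A$ is $P_A^\perp$, and $A_\perp$ is an orthonormal basis of its range. The loss of an orthonormal $\hat U$ is $\cL=\|P_A^\perp\hat U\|_\F^2$, the sum of squared sines of the principal angles.

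Put $r=r_1$ and $m=d_1-r_2$. For a matrix made of $m\times m$ blocks, $\T(\cdot)$ is the matrix of block traces. Thus $\T(zy^\top)=Z^\top Y$ when $z=\vect Z$, $y=\vect Y$, and $Z,Y$ have $m$ rows. The ranks, $\sigma^2$ and $\beta$ are fixed. All other quantities may vary along a sequence of models.

\subsection{Organization}

Section~\ref{sec:model} describes the model and the limits of identification. Section~\ref{sec:est} presents the estimator, and Section~\ref{sec:theory} states the main theorems. Section~\ref{sec:tools} gives two lemmas used in their proofs, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Identifiability under Unknown Noise Covariance}\label{sec:model}

We move all scale into the factors, so that $B^\top B=I$ and $A^\top A=I+o(1)$. The component $B^\top F_t$ can be absorbed into $G_t$. We therefore describe the row factors through
\[
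f_t=\vect(V^\top F_t)\in\RR^{mr},\qquad V=B_\perp ,
\]
where $V=I$ if $r_2=0$. Results for $B$ follow by transposition. Two conditions hold throughout.

\smallskip
(\textbf{C1}) The stacked vector $(f_1,\dots,f_n)$ is $N(0,\Omega)$.

(\textbf{C2}) The $\vect E_t$ are i.i.d.\ $N(0,\Sigma)$ and independent of all factors, and $\|\Sigma-\sigma^2I\|\le\beta$ with $0<\beta<\sigma^2$.
\smallskip

Let $\cE^+$ be the class of noise laws in (C2). It is the class in Assumption~1 of \citet{CHLX25}, with $\sigma^2$ the midpoint of their eigenvalue bounds. Let $\cE$ be the normalized subclass in which $d_2^{-1}\EE E_tE_t^\top\preceq\sigma^2I$. Set $\gamma=1$ for $\cE$ and $\gamma=1+\beta/\sigma^2<2$ for $\cE^+$.

\begin{proposition}\label{prop:id}
Let $r=1$, and let the $F_t$ be i.i.d.\ $N(0,\Psi_0)$ and independent of $\{G_t\}$. Let $a,a'$ be unit vectors with $\|aa^\top-a'a'^\top\|\le\beta/\|\Psi_0\|$. Then the pairs
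\[
(A,\Sigma)=(a,\sigma^2I)\quad\text{and}\quad (A,\Sigma)=\big(a',\ \sigma^2I+(aa^\top-a'a'^\top)\otimes\Psi_0\big)
\]
generate the same law of the data, and both noise laws lie in $\cE$.
\end{proposition}

Indeed, $\vect(F_tA^\top+E_t)$ has the same covariance under both pairs, and $aa^\top-a'a'^\top$ has trace zero. A larger tilt of $a$ cannot be hidden in the strong directions of $\Psi_0$, but it can still be hidden in the weak ones. The minimax risk measures how much information is left.

\begin{remark}
Proposition~\ref{prop:id} shows that Theorem~4.4 of \citet{CHLX25} needs a further restriction on the noise. Take $d_1=d_2=d$, $r_1=r_2=1$, $n=\lceil d^{3/2}\rceil$, and i.i.d.\ $N(0,d)$ entries in both factors. Let $a=d^{-1/2}\mathbf 1$ and $a'\propto a+\beta e_1/d$. Both pairs satisfy the stated conditions of that theorem. It would place the first entry of the estimator within $O_\PP(d^{-1}n^{-1/2})$ of both $\pm a_1$ and $\pm a_1'$, although $a_1'-a_1\sim\beta/d$. We use no result of that paper below.
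\end{remark}

We now define the risk for any $r$. Put
\begin{equation}\label{eq:GH}
\Lambda=\Omega+\sigma^2I,\qquad \Gamma=\frac1n\sum_t\Lambda_{tt},\qquad H=\Big(\frac1n\sum_t(\Lambda^{-1})_{tt}\Big)^{-1},\qquad v=\frac{\sigma^2d_2}{n},
\end{equation}
where the subscript $tt$ selects the block of date $t$, and write $\bar\Gamma=\T(\Gamma)$. For $y\sim N(0,\Lambda)$, the matrix $H$ is the harmonic mean over $t$ of $\Cov(y_t\mid y_u,\,u\ne t)$. Hence $H\preceq\Gamma$, with equality for i.i.d.\ factors. For $C\in\RR^{mr\times mr}$ let
\[
Q_C=\bar\Gamma^{-1}\T(C)^\top,\qquad N_C=\T(CH^{-1}C^\top)-Q_C^\top\bar\Gamma Q_C .
\]
The proof of Lemma~\ref{lem:dual} shows that $N_C\succeq0$. Define
\begin{equation}\label{eq:R}
R_C=v\tr\bar\Gamma^{-1}+\tr\big\{Q_C(I+N_C/v)^{-1}Q_C^\top\big\},\qquad R=R(\Gamma,H)=\max_{\|C\|\le\beta}R_C .
\end{equation}
The first term of $R_C$ is the usual regression variance. In the second, $C$ describes a correlation between the noise inside and outside the loading space. The matrix $Q_C$ is the bias it causes, and $N_C/v$ measures how visible it is in the data.

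\section{Estimation}\label{sec:est}

Let $\tilde U$ and $\tilde V$ be pilot estimates of $A$ and $V$, and put $\tilde y_t=\vect(\tilde V^\top X_t\tilde U)$. A \emph{filter} $W=(W_{-L},\dots,W_L)$ produces instruments $\vect Z_t=\sum_hW_h\tilde y_{t+h}$. We estimate the loading space by the column space of $\sum_tX_t^\top\tilde VZ_t$. The choice $W_0=I$ with no lags corresponds to complement projection, a low-rank $W_0$ to Tucker projection, and $W_0=0$ to autocovariance methods.

Since the noise is serially independent, only $W_0$ lets it create bias. The worst bias is measured by the norm
\[
\|D\|_\diamond=\max_{S\in\mathcal B}\tr(SD^\top),\qquad
\mathcal B=\{S\in\RR^{mr\times mr}: SS^\top\preceq\rho\otimes I_m\text{ for some }\rho\succeq0,\ \tr\rho\le1\}.
\]
The set $\mathcal B$ is compact, convex and described by a linear matrix inequality. For $r=1$, $\|\cdot\|_\diamond$ is the nuclear norm. Algorithm~\ref{alg} minimizes the worst squared bias plus an estimate of the variance.

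\begin{algorithm}[ht]
\caption{Filtered complement projection}\label{alg}
\begin{algorithmic}[1]
\Require Data, ranks $(r,r_2)$, noise parameters $(\sigma^2,\beta)$, lag order $L$, ridge level $\ell>0$.
\State Set $n_0=\lceil\sqrt{nd_1}\rceil$. Let $\tilde U$ hold the top $r$ eigenvectors of $\sum_{t\le n_0}X_t^\top X_t$. Let $\tilde V$ be an orthonormal complement of the top $r_2$ eigenvectors of $\sum_{t\le n_0}X_tP_{\tilde U}^\perp X_t^\top$.
\State Stack $\tilde{\mathbf y}_t=(\tilde y_{t-L},\dots,\tilde y_{t+L})$, and let $J$ select the middle block, so that $J^\top\tilde{\mathbf y}_t=\tilde y_t$. Let $\hat K$ be the average of $\tilde{\mathbf y}_t\tilde{\mathbf y}_t^\top$ over $L<t\le n_0-L$, and put $\hat\Gamma_\ell=J^\top\hat KJ+\ell I$.
\State Let $\hat W$ be the minimizer and $\hat R$ the value of the convex program
\begin{gather*}
\text{minimize}\quad \beta^2\|W_0\|_\diamond^2+v\tr\{W(\hat K+\ell I)W^\top\}\\
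\text{subject to}\quad \T(W\hat KJ)=I_r,\qquad \tr(\hat\Gamma_\ell)\sum_{h\ne0}\tr(W_h\hat\Gamma_\ell W_h^\top)\le L .
\end{gather*}
\State With $\vect Z_t=\hat W\tilde{\mathbf y}_t$, let $\hat A$ be the average of $X_t^\top\tilde VZ_t$ over $n_0+L<t\le n-L$.
\Ensure An orthonormal basis $\hat U$ of the columns of $\hat A$, and $\hat R$. If the program is infeasible or $\hat A$ is rank deficient, return $\tilde U$ and $\hat R=r$.
\end{algorithmic}
\end{algorithm}

Step 1 is MINE followed by one COMPAS update, run on a vanishing fraction of the sample. The second constraint in Step 3 prevents the program from relying on spurious autocorrelation.

\section{Theoretical Properties}\label{sec:theory}

\subsection{The Minimax Risk for Factor Loading Estimation}

Fix $\Omega$, $B$, an orthonormal $U_0\in\RR^{d_2\times r}$, and a radius $\delta$ with $\sqrt R\ll\delta\ll1$. The \emph{local class} consists of all models \eqref{eq:model} that satisfy (C1) and (C2) with
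\[
A=U_0+U_{0\perp}\Delta,\qquad \|\Delta\|_\F\le\delta .
\]
The noise law ranges over $\cE$ or over $\cE^+$. The processes $B^\top F_t$ and $G_t$ are unrestricted. For a fixed $M\ge2$, let
\[
\mathfrak R_M=\inf_{\hat U}\ \sup\ \EE\min\{\cL,MR\},
\]
where the supremum is over the local class and the estimator may use $\Omega$, $B$ and $U_0$. The truncation is the usual one in local asymptotic minimax theory. Lower bounds on $\mathfrak R_M$ also hold without it.

\begin{assumption}[Serial dependence lies above the noise]\label{as:sep}
For some $\lambda\to\infty$ there is an orthogonal projection $\Pi$ on $\RR^{mr}$ such that $\Cov(\Pi f_1,\dots,\Pi f_n)\succeq\lambda I_n\otimes\Pi$. With $\Pi^\perp=I-\Pi$, the vectors $\Pi^\perp f_t$ are i.i.d., are independent of $\{\Pi f_t\}$, and have covariance at most $\lambda I$.
\end{assumption}

Assumption~\ref{as:sep} holds for all i.i.d.\ factors, with $\Pi$ a spectral projection of $\Cov f_t$. It holds with $\Pi=I$ whenever the least eigenvalue of $\Omega$ diverges. If its conditions hold at one level $\lambda$, they hold at every lower level, after enlarging $\Pi$. At $\lambda=0$ they hold for every $\Omega$.

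\begin{theorem}\label{thm:minimax}
Suppose $d_2\to\infty$ and $R\to0$. The sequences $n$, $d_1$ and $\Omega$ are otherwise arbitrary.
\begin{enumerate}
\item[(i)] We have $\liminf\mathfrak R_M/R\ge c$, where $c>0$ depends only on $r,\sigma^2,\beta$. Under Assumption~\ref{as:sep}, $\liminf\mathfrak R_M/R\ge1$.
\item[(ii)] Suppose also that $\|\Lambda\|R=o(d_2)$. Then $\limsup\mathfrak R_M/R\le\gamma+8$. Under Assumption~\ref{as:sep}, $\limsup\mathfrak R_M/R\le\gamma$.
\end{enumerate}
Under both additional conditions, therefore, $\mathfrak R_M=(1+o(1))R$ for the noise class $\cE$.
\end{theorem}

The condition $\|\Lambda\|R=o(d_2)$ makes the sample cross-moment of instruments and factors concentrate. The next theorem evaluates $R$ for one factor.

\begin{theorem}\label{thm:closed}
Let $r=1$ and $\pi=\tr(\Gamma-H)$, and let $h_1\ge\dots\ge h_m$ be the eigenvalues of $H$. Then $R$ is given by \eqref{eq:pinsker}, and the minimizing $\tau$ solves $\sum_i(1-\tau/h_i)_+=v\tau/\beta^2$. An optimal instrument in the sense of Lemma~\ref{lem:dual} is proportional to
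\begin{equation}\label{eq:inst}
(y_t-Hs_t)+(I-\tau H^{-1})_+\,Hs_t,\qquad s=\Lambda^{-1}y .
\end{equation}
Moreover, with $h_{m+1}=0$,
\begin{equation}\label{eq:order}
\frac1R\asymp\min_{0\le k\le m}\Big\{h_{k+1}^2+\frac n{d_2}\Big(\pi+\sum_{i\le k}h_i\Big)\Big\}.
\end{equation}
\end{theorem}

For i.i.d.\ factors, \eqref{eq:inst} is the soft projection $(I-\tau\Gamma^{-1})_+y_t$. As $n$ grows, the threshold $\tau$ rises and the filter keeps fewer directions. The optimal procedure thus moves from the full complement toward a Tucker-type projection as data accumulate.

\begin{remark}[Examples]
The table in Section~\ref{sec:intro} follows from \eqref{eq:order}. For the power law, the two terms balance at $k\asymp d(d/n)^{1/(1+\alpha)}$. For i.i.d.\ factors with $\Gamma=hI$, \eqref{eq:pinsker} gives
\[
R=\frac{\beta^2}{h^2}+\frac{\sigma^2d_2}{nmh},
\]
and the optimal weights are equal. In this case both terms in the rate of \citet{CHLX25} are necessary, and the full complement is the right choice.
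\end{remark}

\subsection{Data-Driven Attainment of the Bound}

\begin{assumption}[Dimensions and row factors]\label{as:F}
We have $d_1\asymp d_2\asymp d\to\infty$ and $n/d\to\infty$. The process $\vect F_t$ is centered, stationary and Gaussian. Its spectral density $\Phi$, scaled so that its average is $\Cov(\vect F_t)$, satisfies
\[
\kappa^{-1}I_r\otimes\Psi_0\preceq\Phi(\omega)\preceq\kappa I_r\otimes\Psi_0,\qquad \Phi(\omega)-\Phi(\omega')\preceq\kappa|\omega-\omega'|\,I_r\otimes\Psi_0
\]
for all real $\omega,\omega'$, a fixed $\kappa$ and some $\Psi_0\succeq0$. With $\Psi=V^\top\Psi_0V$, the average strength $\theta=\tr\Psi/m$ diverges.
\end{assumption}

The matrix $\Psi_0$ is unknown and may be singular or badly conditioned. Independent rows of comparable variance correspond to $\Psi_0\propto I$, and a Tucker model to a $\Psi_0$ of bounded rank. Under Assumption~\ref{as:F}, Assumption~\ref{as:sep} holds if the least nonzero eigenvalue of $\Psi$ diverges.

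\begin{assumption}[Column factors]\label{as:G}
Either $r_2=0$, or $\{G_t\}$ is centered Gaussian and independent of $\{F_t\}$, and the joint covariance of all its entries lies between $\kappa^{-1}\theta_GI$ and $\kappa\theta_GI$. Here $\theta_G\lesssim d$ and $\|\Psi_0\|+n/d\lesssim\theta_G^2$.
\end{assumption}

For pervasive factors, $\theta_G\asymp d$ and $\tr\Psi_0\asymp d^2$. The last condition then allows every spectrum of $\Psi_0$ and reduces to $n=O(d^3)$.

\begin{theorem}\label{thm:adapt}
Suppose Assumptions~\ref{as:F} and \ref{as:G} hold. Run Algorithm~\ref{alg} with a fixed $L$ and with $\ell\to\infty$, $\ell=o(\min\{\theta,d\})$.
\begin{enumerate}
\item[(i)] The loss satisfies $\cL\le(\gamma+o_\PP(1))\hat R$.
\item[(ii)] If the $f_t$ are serially independent, then $\hat R\le(1+o_\PP(1))R$.
\item[(iii)] Suppose Assumption~\ref{as:sep} holds with $\ell=o(\lambda)$, and $\T(\Gamma-H)\succeq c_0\T(\Gamma)$ for a fixed $c_0>0$. For each $\epsilon>0$ there is $L_0$ such that $\PP\{\hat R\le(1+\epsilon)R\}\to1$ whenever $L\ge L_0$.
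\end{enumerate}
\end{theorem}

The conclusions hold along every sequence of models satisfying the assumptions. By (i), the loading spaces with $\cL\le(\gamma+\epsilon)\hat R$ form a confidence ball whose coverage tends to one. In cases (ii) and (iii), one estimator matches the lower bound of Theorem~\ref{thm:minimax} over $\cE$, although that bound grants knowledge of $\Omega$ and $B$.

\begin{remark}[Comparison with equal weights]
Let $r=1$ and $r_2=0$, so that COMPAS and MINE coincide, and let Assumption~\ref{as:F} hold with $\theta\asymp d$. Take $A=a$, a unit vector $b\perp a$, and $\Sigma=\{\sigma^2I+\beta(ab^\top+ba^\top)\}\otimes I$, which lies in $\cE$. Then
\[
(nd_1)^{-1}\sum_tX_t^\top X_t=\hat\theta\,aa^\top+\sigma^2I+\beta(ab^\top+ba^\top)+O_\PP(\sqrt{d/n}),
\]
where $\hat\theta\asymp d$ with probability tending to one. The leading eigenvector makes an angle of exact order $1/d$ with $a$. In the last two lines of the table, and in the first when $k=o(d)$, this exceeds $\sqrt R$ by a diverging factor.
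\end{remark}

\section{Duality and an Error Bound for Filters}\label{sec:tools}

The elements of $\mathcal B$ are the matrices $(\Theta^\top\otimes I_m)C$ with $\Theta\in\RR^{q\times r}$, $\|\Theta\|_\F\le1$ and $\|C\|\le1$. Any $q$ is allowed, and $q=r$ suffices, with $\Theta=\rho^{1/2}$. It follows that, for matrices of compatible sizes,
\begin{equation}\label{eq:diamond}
\|\T(CD^\top)\|_\F\le\|C\|\,\|D\|_\diamond,\qquad \|(O\otimes I_m)DP\|_\diamond\le\|O\|\,\|P\|\,\|D\|_\diamond ,
\end{equation}
and $r^{-1/2}\|D\|_*\le\|D\|_\diamond\le\|D\|_*$. The first lemma equates the worst noise correlation with the best filter.

\begin{lemma}\label{lem:dual}
Let $y,s\in\RR^{mr}$ be random vectors with $\EE yy^\top=\Gamma$, $\EE ss^\top=H^{-1}$ and $\EE ys^\top=I$. Then
\[
R(\Gamma,H)=\min\big\{\beta^2\|\EE zs^\top\|_\diamond^2+v\,\EE\|z\|^2:\ \T(\EE zy^\top)=I_r\big\},
\]
where $z\in\RR^{mr}$ ranges over linear functions of $(y,s)$.
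\end{lemma}

The second lemma connects this objective with the estimation error.

\begin{lemma}\label{lem:err}
Fix orthonormal $\tilde U\in\RR^{d_2\times r}$ and $\tilde V\in\RR^{d_1\times m}$, and put $e_t=\vect(\tilde V^\top E_t\tilde U)$. For $t$ in a set of $n_1$ dates let $\vect Z_t=z_t^0+\sum_u\cW_{tu}e_u$, with $z_t^0$ and $\cW$ nonrandom. Put $D=n_1^{-1}\sum_t\cW_{tt}$ and $\zeta=n_1^{-2}\sum_t\|z_t^0\|^2$. Then
\[
n_1^{-1}P_A^\perp\sum_tE_t^\top\tilde VZ_t=\mathbf b+\mathbf l+\mathbf q,
\]
where $\mathbf b$ is nonrandom, $\mathbf l$ is centered Gaussian, and $\mathbf q$ is centered and uncorrelated with $\mathbf l$. They satisfy
\begin{gather*}
\|\mathbf b\|_\F\le(\beta+\sigma^2\|P_A^\perp\tilde U\|)\|D\|_\diamond,\qquad \EE\|\mathbf q\|_\F^2\le8\sigma^4d_2n_1^{-2}\|\cW\|_\F^2,\\
\EE\|\mathbf l\|_\F^2\le\gamma\sigma^2d_2\zeta,\qquad \|\Cov(\vect\mathbf l)\|\le2\sigma^2\zeta .
\end{gather*}
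\end{lemma}

\section{Conclusion}\label{sec:concl}

Under the conditions of Theorem~\ref{thm:minimax}, the accuracy of a loading estimate depends on the factor law only through two matrices: its covariance and the part of that covariance left unexplained by other dates. Tucker projection, complement projection and lagged instruments are extreme choices in one optimization problem.

Several questions remain open. For the unnormalized class $\cE^+$, our constants differ by the factor $\gamma<2$. We have not shown that $R$ is attainable without knowing $\Omega$ when $n\lesssim d$, or when the predictable share is positive but vanishing. The feasible procedure takes the ranks, $\sigma^2$ and $\beta$ as inputs, and we have not examined its finite-sample behavior numerically.

\appendix

\section{Proofs of the Lemmas and of Theorem~\ref{thm:closed}}

We use three standard facts about centered, jointly Gaussian variables. The first follows from the variance of a quadratic form. The others follow from Gaussian comparison and from the Hanson--Wright inequality with a net argument \citep{Ver18}.

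\begin{itemize}
\item[(G1)] $\Var(a^\top b)\le2\tr(\Cov a\,\Cov b)$.
\item[(G2)] If the entries of a $q_1\times q_2\times q_3$ array have joint covariance at most $c^2I$, the maximum of its trilinear form over unit vectors is $O_\PP(c\sqrt{q_1+q_2+q_3})$. This includes matrices.
\item[(G3)] If $x_1,\dots,x_N\in\RR^q$ have joint covariance at most $c^2I$ and $q\le N$, then $N^{-1}\sum_tx_tx_t^\top$ is within $O_\PP(c^2\sqrt{q/N})$ of its mean in spectral norm.
\end{itemize}

We also need two other forms of $R_C$. Put
\[
\cI_C=\frac1v\begin{pmatrix}\bar\Gamma&\T(C)^\top\\ \T(C)&vI+\T(CH^{-1}C^\top)\end{pmatrix},\qquad
S_C(H)=\T(C)^\top\{vI+\T(CH^{-1}C^\top)\}^{-1}\T(C).
\]
Let $[\cdot]_{11}$ denote the leading $r\times r$ block. The two block inversion formulas give
\begin{equation}\label{eq:forms}
R_C=\tr[\cI_C^{-1}]_{11}=v\tr\{\bar\Gamma-S_C(H)\}^{-1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
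Fix $C$, and let $Y,Z,S$ be the $m\times r$ matrices with vectorizations $y,z,Cs$. Then $\EE Y^\top Y=\bar\Gamma$, $\EE Y^\top S=\T(C)^\top$ and $\EE S^\top S=\T(CH^{-1}C^\top)$. The residual $S^\circ=S-YQ_C$ thus satisfies $\EE Y^\top S^\circ=0$ and $\EE S^{\circ\top}S^\circ=N_C$. We claim that
\begin{equation}\label{eq:fixedC}
\min\{\|\EE S^\top Z\|_\F^2+v\EE\|Z\|_\F^2:\ \EE Z^\top Y=I\}=R_C .
\end{equation}
Take $Z=Y\bar\Gamma^{-1}-S^\circ(vI+N_C)^{-1}Q_C^\top$. It is feasible, and $\EE S^\top Z=v(vI+N_C)^{-1}Q_C^\top$. Hence $S\,\EE(S^\top Z)+vZ$ equals $Y$ times a constant matrix, which is the Lagrange condition. Substitution gives the value $R_C$.

Write $D=\EE zs^\top$, so that $\EE S^\top Z=\T(CD^\top)$. By \eqref{eq:diamond} and \eqref{eq:fixedC}, the minimum in the lemma is at least $R$.

Conversely, let $z^*$ attain that minimum, with matrix $D^*$. The subgradient condition provides $S^*\in\mathcal B$ with $\tr(S^*D^{*\top})=\|D^*\|_\diamond$ such that $z^*$ also minimizes $\beta^2\{\tr(S^*D^\top)\}^2+v\EE\|z\|^2$ under the same constraint. Write $\beta S^*=(\Theta^\top\otimes I)C$ with $\Theta$ square, $\|\Theta\|_\F\le1$ and $\|C\|\le\beta$. Then $\beta|\tr(S^*D^\top)|\le\|\T(CD^\top)\|_\F$ for every $D$. By \eqref{eq:fixedC}, the minimum is at most $R_C\le R$.
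\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
With $w_t=\vect(\tilde V^\top E_tP_A^\perp)$ and $z_t=\vect Z_t$, the quantity is $n_1^{-1}\sum_t\T(w_tz_t^\top)$. Let $\mathbf b$ be its mean, $\mathbf l$ the contribution of the $z_t^0$, and $\mathbf q$ the remainder. Odd Gaussian moments vanish, so $\mathbf l$ and $\mathbf q$ are uncorrelated.

By independence over time, $\mathbf b=\T(C_0D^\top)$ with $C_0=(P_A^\perp\otimes\tilde V^\top)\Sigma(\tilde U\otimes\tilde V)$. Splitting off $\sigma^2I$ from $\Sigma$ gives $\|C_0\|\le\beta+\sigma^2\|P_A^\perp\tilde U\|$, and \eqref{eq:diamond} applies. The bounds on $\mathbf l$ follow from $\EE E_tE_t^\top\preceq\gamma\sigma^2d_2I$ and $\|\Sigma\|\le2\sigma^2$. By (G1), entry $(j,k)$ of $\mathbf q$ has variance at most $8\sigma^4n_1^{-2}\|\cW^{(k)}\|_\F^2$, where $\cW^{(k)}$ collects the rows of $\cW$ that produce column $k$ of the $Z_t$. Sum over $j$ and $k$.
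\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
For $r=1$ we have $S_C(H)=\max_x\{2x\tr C-x^2(v+\tr CH^{-1}C^\top)\}$. Substituting $C'=xC$ and $\tau=|x|\beta$ in \eqref{eq:forms} gives
\[
\frac vR=\min_{\tau\ge0}\ \min_{\|C'\|\le\tau}\Big\{\frac{v\tau^2}{\beta^2}+\pi+\|(H-C')H^{-1/2}\|_\F^2\Big\}.
\]
Applying $H-C'$ to each eigenvector of $H$ shows that the last term is at least $g(\tau)=\sum_i(h_i-\tau)_+^2/h_i$. Equality holds for $C'=H-(H-\tau I)_+$. This proves \eqref{eq:pinsker}, and differentiation gives the equation for $\tau$.

Let $z$ be \eqref{eq:inst} at a uniformly random date. Then $\EE zs^\top=(I-\tau H^{-1})_+$, whose trace is $v\tau/\beta^2$. Also $\EE\|z\|^2=\pi+g(\tau)$ and $\EE z^\top y=\pi+\sum_i(h_i-\tau)_+=v/R$. Hence $(R/v)z$ is feasible in Lemma~\ref{lem:dual} and has value $R$. Finally, \eqref{eq:order} follows from $\frac14\sum_{h_i>2\tau}h_i\le g(\tau)\le\sum_{h_i>\tau}h_i$.
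\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

For the statements that do not use Assumption~\ref{as:sep}, take $\lambda=0$ and $\Pi=I$. Otherwise lower $\lambda$ so that it diverges slowly. In either case
\[
\chi:=(1+\lambda)\sqrt R\to0 .
\]
A matrix defined for one date acts on stacked vectors date by date. With this convention, $\Lambda$ commutes with $\Pi$, and
\[
\Lambda\succeq(\lambda+\sigma^2)\Pi,\qquad \Lambda\Pi^\perp=\Gamma\Pi^\perp,\qquad \|\Gamma\Pi^\perp\|\le\lambda+\sigma^2 .
\]
For $y\sim N(0,\Lambda)$ and $s=\Lambda^{-1}y$, the pair $(y_t,s_t)$ at a uniformly random date satisfies the hypotheses of Lemma~\ref{lem:dual}.

\subsection{The upper bound}

Lemma~\ref{lem:dual} provides a matrix $\cW$ such that, with $D=n^{-1}\sum_t\cW_{tt}$,
\[
\beta^2\|D\|_\diamond^2+\frac vn\tr(\cW\Lambda\cW^\top)=R,\qquad \frac1n\sum_t\T\{(\cW\Lambda)_{tt}\}=I .
\]
From the data form $\tilde y_t=\vect(V^\top X_tU_0)=f_t+e_t$, the instruments $z=\cW\Pi\tilde y$, and $\hat A=n^{-1}\sum_tX_t^\top VZ_t$. Neither factor term in $X_t^\top V$ contributes to $P_A^\perp\hat A$. Apply Lemma~\ref{lem:err} given the factors, and use $\|\cW\Pi\|_\F^2\le\tr(\cW\Lambda\cW^\top)/(\lambda+\sigma^2)$. Uniformly over the local class,
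\[
\EE\|P_A^\perp\hat A\|_\F^2\le\Big(\gamma+\frac{8\sigma^2}{\lambda+\sigma^2}+o(1)\Big)R .
\]

The mean of $\hat A^\top U_0=n^{-1}\sum_t\T(z_t\tilde y_t^\top)$ is
\[
I-\T(D\Pi^\perp\Gamma)+\T\{D\Pi(\Cov e_t-\sigma^2I)\}=I+O(\chi).
\]
Since $\Cov\tilde y\preceq2\Lambda$, (G1) bounds the variance of each entry by $O(\|\Lambda\|R/d_2)=o(1)$. The least singular value of $\hat A$ therefore satisfies $\sigma_r(\hat A)\ge1-o_\PP(1)$. Part (ii) follows from
\begin{equation}\label{eq:loss}
\cL\le\|P_A^\perp\hat A\|_\F^2/\sigma_r(\hat A)^2 .
\end{equation}

\subsection{The lower bound}

It suffices to treat $\cE$ and $M=2$. We hide a noise correlation in a random set of column directions, and then compare the resulting experiment with a Gaussian linear model. Fix $\epsilon>0$ and put $p=d_2-r$.

\paragraph{Step 1: a nearly worst correlation.} Let $C_0$ maximize $R_C$. Put $O=\{(1+\epsilon)I+\epsilon N_{C_0}/v\}^{-1/2}$ and $C=(O\otimes I)C_0$. Then $Q_C=Q_{C_0}O$, $N_C=ON_{C_0}O$, and $O^{-2}+N_{C_0}/v=(1+\epsilon)(I+N_{C_0}/v)$. Consequently
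\begin{equation}\label{eq:C}
\|C\|^2\le\frac{\beta^2}{1+\epsilon},\qquad R_C\ge\frac R{1+\epsilon},\qquad N_C\preceq\frac v\epsilon I,\qquad \|Q_C\|_\F^2\le\frac R\epsilon .
\end{equation}

\paragraph{Step 2: the prior.} Draw independent $\Xi,\Delta\in\RR^{p\times r}$ with i.i.d.\ $N(0,1/p)$ and $N(0,R/(\epsilon p))$ entries, respectively. The event
\[
\mathcal G=\big\{\|\Xi\|^2\le1+\min(\epsilon,1)/2,\ \ \|\Delta\|_\F^2\le2rR/\epsilon\big\}
\]
has probability tending to one. For $(\Xi,\Delta)\in\mathcal G$ we define a model in the local class.

Write $\tilde\Xi=\Xi\otimes I_m$, $\tilde\Delta=\Delta\otimes I_m$ and $\tilde Q=Q_C^\top\otimes I_m$. Let $(e_t,u_t)$ be i.i.d.\ centered Gaussian vectors with $\Cov e_t=\sigma^2I$ and
\begin{align*}
\Cov(u_t,e_t)&=\tilde\Xi C\Pi-\tilde\Delta\Gamma\Pi^\perp,\\
\Cov u_t&=\sigma_1^2I+\tilde\Xi\sym(\tilde Q\Pi C^\top)\tilde\Xi^\top+\tilde\Delta\Gamma\Pi^\perp\tilde\Delta^\top,\qquad \sigma_1^2=\sigma^2-\sqrt\chi .
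\end{align*}
Set $\vect(V^\top E_tU_0)=e_t$ and $\vect(V^\top E_tU_{0\perp})=u_t+\tilde\Delta e_t$. The joint covariance of these two blocks is
\[
\begin{pmatrix}\sigma^2I&\Pi C^\top\tilde\Xi^\top\\ \tilde\Xi C\Pi&\sigma_1^2I\end{pmatrix}+O(\chi)
\]
in spectral norm, and its upper left block is exact. By \eqref{eq:C} it is eventually within $\beta$ of $\sigma^2I$. In particular it is positive definite, so the construction is valid. Both diagonal blocks are eventually at most $\sigma^2I$.

Give $B^\top E_t$ independent $N(0,\sigma^2)$ entries. Every column of $E_t(U_0,U_{0\perp})$ then has covariance at most $\sigma^2I$, so the noise lies in $\cE$. Take $B^\top F_t=0$, and let $\{G_t\}$ be independent of everything else with any fixed law. The observations $B^\top X_t$ then carry no information.

\paragraph{Step 3: the conditional law.} The remaining observations are
\[
y_t=\vect(V^\top X_tU_0)=f_t+e_t,\qquad x_t=\vect(V^\top X_tU_{0\perp})=\tilde\Delta y_t+u_t .
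\]
The law of $y$ is $N(0,\Lambda)$ for every $(\Xi,\Delta)$. Put $\mathcal K=C\Lambda^{-1}-\tilde Q$. Gaussian conditioning gives
\begin{gather*}
\EE(x_t\mid y)=\tilde\Delta\Pi y_t+\tilde\Xi C\Pi s_t,\\
\Cov(x\mid y)=\sigma_1^2I-\mathcal S,\qquad \mathcal S=\tilde\Xi\sym(\mathcal K\Pi C^\top)\tilde\Xi^\top .
\end{gather*}
Here we used $\Gamma\Pi^\perp s_t=\Pi^\perp y_t$ and the symmetry of $C\Lambda^{-1}\Pi C^\top$.

The vector $\mathcal Ky$ stacks the residuals $S^\circ$ from the proof of Lemma~\ref{lem:dual}. Hence $\tr(\mathcal K\Lambda\mathcal K^\top)=n\tr N_C\le r\sigma^2d_2/\epsilon$. Since $\Lambda\succeq(\lambda+\sigma^2)\Pi$, we obtain $\|\mathcal S\|_\F^2\le c_1p/\{\epsilon(1+\lambda)\}$. The constants $c_1,c_2$ depend only on $r,\sigma^2,\beta$.

Given $y$, let $\PP_y$ be the law of $(\Xi,\Delta,x)$ under the prior conditioned on $\mathcal G$. Let $\mathbb Q_y$ use the unconditioned prior, the same conditional mean, and conditional covariance $\sigma_1^2I$. The true conditional covariance is at least $(\sigma^2-\beta)I$, because the covariance of $(y,x)$ is. The formula for the divergence between Gaussian laws therefore yields
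\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_y\,\|\,\mathbb Q_y)\le\frac{c_2\,p}{\epsilon(1+\lambda)}+o(1)\qquad\text{uniformly in }y .
\end{equation}

\paragraph{Step 4: the linear model.} Under $\mathbb Q_y$ we observe $p$ independent regressions whose coefficient vectors are the rows of $(\Delta,\Xi)$. They share an $nm\times2r$ design $\mathcal D$, formed from the $\Pi y_t$ and $C\Pi s_t$. Each row has posterior precision $p\,\cI(y)$, where
\[
\cI(y)=\diag(\epsilon R^{-1}I_r,\,I_r)+\mathcal D^\top\mathcal D/(p\sigma_1^2).
\]
Put $\mathcal V(y)=\tr[\cI(y)^{-1}]_{11}$. Removing the projections $\Pi$ adds an independent centered term to the design and so increases $\EE\mathcal D^\top\mathcal D$. Thus
\[
\EE\cI(y)\preceq\bar\cI:=\frac{\sigma^2d_2}{\sigma_1^2p}\big\{\cI_C+\diag(\epsilon R^{-1}I_r,\,0)\big\}.
\]
By \eqref{eq:forms}, $[\cI_C^{-1}]_{11}\preceq RI$. With \eqref{eq:C}, this shows that $\bar{\mathcal V}=\tr[\bar\cI^{-1}]_{11}$ satisfies
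\[
(1-o(1))(1+\epsilon)^{-2}R\le\bar{\mathcal V}\le R .
\]
The inequality $\cI^{-1}\succeq2\bar\cI^{-1}-\bar\cI^{-1}\cI\,\bar\cI^{-1}$ gives $\mathcal V(y)\ge2\bar{\mathcal V}-\xi$, where $\xi\ge0$ and $\EE\xi\le\bar{\mathcal V}$. The right side never exceeds $2R$, so
\begin{equation}\label{eq:jensen}
\EE\min\{\mathcal V(y),2R\}\ge\bar{\mathcal V}.
\end{equation}

\paragraph{Step 5: change of measure.} Fix $\eta\in(0,1)$ and any estimator $\hat\Delta$, and let $\mathcal A$ be the event $\|\hat\Delta-\Delta\|_\F^2\le(1-\eta)\mathcal V(y)$. Among balls of a given radius, a Gaussian law gives most mass to the one centered at its mean \citep{And55}. For i.i.d.\ standard normal $g_i$ and weights $a_i\ge0$, we have $\PP\{\sum_ia_i(g_i^2-1)\le-2\|a\|\sqrt x\}\le e^{-x}$ \citep[Lemma~1]{LM00}. Applied to the posterior of $\Delta$, these facts give $\mathbb Q_y(\mathcal A)\le e^{-\eta^2p/4}$.

Data processing and \eqref{eq:KL} now give
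\[
\PP_y(\mathcal A)\le\frac{\mathrm{KL}(\PP_y\,\|\,\mathbb Q_y)+\log2}{\eta^2p/4}\le\alpha:=\frac{4c_2}{\eta^2\epsilon(1+\lambda)}+o(1).
\]
By \eqref{eq:jensen}, the Bayes risk satisfies $\EE\min\{\|\hat\Delta-\Delta\|_\F^2,2R\}\ge(1-\alpha)(1-\eta)\bar{\mathcal V}$.

Given an estimator $\hat U$, write its column space as that of $U_0+U_{0\perp}\hat\Delta$ when possible, and set $\hat\Delta=0$ otherwise. If $\cL\le2R$, the representation exists with $\hat\Delta=o(1)$, and
\[
\cL=\|(I+\Delta\Delta^\top)^{-1/2}(\hat\Delta-\Delta)(I+\hat\Delta^\top\hat\Delta)^{-1/2}\|_\F^2=(1-o(1))\|\hat\Delta-\Delta\|_\F^2 .
\]
Hence $\mathfrak R_2\ge(1-o(1))(1-\alpha)(1-\eta)(1+\epsilon)^{-2}R$. If $\lambda\to\infty$, then $\alpha\to0$, and we let $\epsilon$ and $\eta$ tend to zero. If $\lambda=0$, take $\eta=1/2$ and $\epsilon=32c_2$. This proves (i). \qed

\section{Proof of Theorem~\ref{thm:adapt}}

Terms involving $G_t$ or $\tilde V-V$ are absent when $r_2=0$. Constants may depend on $L$ unless we say otherwise. Note that $d\ll n_0\ll n$.

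\paragraph{Step 1: the pilots.} In this step all sums run over $t\le n_0$. By (G1), the eigenvalues of $\sum F_t^\top F_t$ are of exact order $n_0\tr\Psi_0$ with probability tending to one. By (G2), the matrices obtained by stacking the $E_t$ vertically or horizontally have squared norm $O_\PP(n_0d)$, and $\|(G_1,\dots,G_{n_0})\|^2=O_\PP(n_0\theta_G)$.

Write $P=P_{\tilde U}^\perp$. Wedin's inequality gives $\|PA\|^2=O_\PP(d/\tr\Psi_0)=o_\PP(1)$. Therefore $\sum\|F_tA^\top P\|_\F^2=O_\PP(n_0d)$.

The matrix $\sum X_tPX_t^\top$ is the sum of $B(\sum G_t^\top PG_t)B^\top$ and a remainder. The nonzero eigenvalues of the first term are of exact order $n_0d\theta_G$. The part of the remainder that is quadratic in $F_tA^\top+E_t$ is $O_\PP(n_0d)$ by the bounds above. Its cross terms involve
\[
\sum E_tG_t,\qquad \sum E_t\tilde U\tilde U^\top G_t,\qquad \sum F_tA^\top PG_t .
\]
The first has expected squared Frobenius norm $O(n_0d^2\theta_G)$. In each of the other two, $G_t$ enters through a single projection of rank at most $r$, so Cauchy--Schwarz gives $O_\PP(\sqrt{n_0d}\sqrt{n_0\theta_G})$. All three are $O_\PP(n_0d)$. By the Davis--Kahan inequality, the column space of $B$ is estimated with error $O_\PP(1/\theta_G)$.

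The algorithm does not depend on the bases chosen for the pilots. We may thus assume
\begin{equation}\label{eq:pilot}
T_0:=A^\top\tilde U=I+o_\PP(1),\qquad \|\tilde V-V\|=O_\PP(1/\theta_G).
\end{equation}

\paragraph{Step 2: second moments.} Let $K=\Cov(f_{t-L},\dots,f_{t+L})$, $K_\ell=K+\ell I$ and $\Psi_\ell=\Psi+\ell I$. By Assumption~\ref{as:F}, $K_\ell$ is within a factor $\kappa$ of $I\otimes\Psi_\ell$, for every $L$. Let $\hat K_1$ be the analogue of $\hat K$ over the $n_1\sim n$ dates used in Step 4 of the algorithm. Let $\hat K_1^0$ be the same matrix with the $E_t$ removed from the data. We claim that
\begin{equation}\label{eq:K}
\|K_\ell^{-1/2}(K'-K)K_\ell^{-1/2}\|=o_\PP(1)\qquad\text{for }K'\in\{\hat K,\hat K_1,\hat K_1^0\}.
\end{equation}

Write $F_t=\Psi_0^{1/2}\bar F_t$, where the $\bar F_t$ have joint covariance at most $\kappa I$. By (G3), the claim holds for the sample moments of the $f_t$ themselves. Moreover,
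\[
\tilde V^\top X_t\tilde U-V^\top F_t=V^\top F_t(T_0-I)+(\tilde V-V)^\top F_tT_0+\tilde V^\top BG_t^\top\tilde U+\tilde V^\top E_t\tilde U .
\]
By (G2) and \eqref{eq:pilot}, the vectorizations of the last three terms have sample second-moment matrices of norm $O_\PP(\|\Psi_0\|/\theta_G^2)$, $O_\PP(1/\theta_G)$ and $O_\PP(1)$. These bounds are uniform over directions, so dependence on the pilots is harmless. After multiplication by $\Psi_\ell^{-1/2}$, all four terms have sample second moments of norm $o_\PP(1)$. Cauchy--Schwarz gives \eqref{eq:K}.

Define
\[
|W|^2=\tr(WK_\ell W^\top),\qquad \cN(W)^2=\beta^2\|W_0\|_\diamond^2+v|W|^2 .
\]
By \eqref{eq:K}, the objective of the program is $(1+o_\PP(1))\cN(W)^2$, uniformly in $W$.

\paragraph{Step 3: stability of the equality constraint.} Put $S=I_r\otimes\Psi_\ell^{1/2}$ and $\mathcal C(W)=\sum_h\|SW_hS\|_*$. By \eqref{eq:K} and cyclicity of the trace within blocks,
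\begin{equation}\label{eq:stab}
\|\T\{W(K'-K)J\}\|\le o_\PP(1)\,\mathcal C(W)\qquad\text{uniformly in }W .
\end{equation}
For $h\ne0$ we have $\|SW_hS\|_*\le\|S\|_\F\|W_hS\|_\F$. This is $O_\PP(1)$ under the second constraint of the program.

For $h=0$, let $R_*$, $\tau$ and $g(\tau)$ be the quantities in Theorem~\ref{thm:closed} and its proof for $\Gamma=H=\Psi_\ell$. Put $S_+=(S-\sqrt\tau I)_+$ and $S_-=S-S_+$. Then $\|S_-\|\le\sqrt\tau$ and $\sqrt\tau\|S^{-1}S_+\|_\F\le\|S_+\|_\F\le\sqrt{rg(\tau)}$. From the identity
\[
SW_0S=S_+W_0S+S_-(W_0S)S^{-1}S_++S_-W_0S_-
\]
we obtain
\begin{equation}\label{eq:cancel}
\|SW_0S\|_*\le2\sqrt{rg(\tau)}\,\|W_0S\|_\F+\tau\|W_0\|_*\lesssim\cN(W)/\sqrt{R_*}.
\end{equation}

Next let $w\propto(I-\tau\Psi_\ell^{-1})_+$ with $\tr(w\Psi_\ell)=1$. Let $W^\circ$ have $W_0^\circ=I_r\otimes w$ and no leads or lags. By Theorem~\ref{thm:closed}, $\cN(W^\circ)^2\lesssim R_*$. The eigenvalues of $w$ increase with those of $\Psi$, so $\tr(w\Psi)\ge\theta\tr w$. As $\ell=o(\theta)$, it follows that $\tr(w\Psi)\to1$ and $\T(W^\circ KJ)\succeq(\kappa^{-1}-o(1))I$.

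By \eqref{eq:stab}, with probability tending to one the filter $(O\otimes I)W^\circ$ is feasible for some $O$ of bounded norm. Hence $\cN(\hat W)^2=O_\PP(R_*)$, and \eqref{eq:cancel} gives $\mathcal C(\hat W)=O_\PP(1)$. Applying \eqref{eq:stab} to $\hat K$ and $\hat K_1$ yields
\begin{equation}\label{eq:norm}
\hat A^\top\tilde U=\T(\hat W\hat K_1J)=I+o_\PP(1).
\end{equation}
Using a normalized $W^\circ$ in Lemma~\ref{lem:dual}, and comparing $w$ with equal weights, also gives
\begin{equation}\label{eq:Rstar}
R\lesssim R_*\lesssim\theta^{-2}+(n\theta)^{-1}.
\end{equation}

\paragraph{Step 4: proof of (i).} We have
\[
P_A^\perp\hat A=n_1^{-1}P_A^\perp\sum_tE_t^\top\tilde VZ_t+n_1^{-1}P_A^\perp\sum_tG_tB^\top\tilde VZ_t .
\]
Condition on all factors and on the noise up to date $n_0$, and apply Lemma~\ref{lem:err} to the first sum. By \eqref{eq:K}, $\zeta\le(1+o_\PP(1))|\hat W|^2/n$. So $\|\mathbf b+\mathbf l\|_\F^2$ has conditional mean at most $(\gamma+o_\PP(1))\hat R$ and conditional variance $O_\PP(\hat R^2/d_2)$. Also $\|\mathbf q\|_\F^2=O_\PP(v\|\hat W\|_\F^2)=O_\PP(\hat R/\ell)$.

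Let $g_{ta}$ be column $a$ of $G_t$. By \eqref{eq:pilot}, the second sum has norm at most
\[
O_\PP(1/\theta_G)\,|\hat W|\,\max_a\Big\|n_1^{-1}\sum_tg_{ta}\tilde{\mathbf y}_t^\top K_\ell^{-1/2}\Big\| .
\]
Split $\tilde{\mathbf y}_t$ into its contributions from $F$, $E$ and $G$.
\begin{itemize}
\item After multiplication by $K_\ell^{-1/2}$, the $F$ part is the stacked vector of the $\bar F_{t+h}$ times a matrix of norm $O_\PP(1)$. Given $\bar F$, the sample cross-moment of $g_{ta}$ with this vector is a Gaussian matrix with covariance of norm $O_\PP(\theta_G/n)$. By (G2) it contributes $O_\PP(\sqrt{\theta_Gd/n})$.
\item The $E$ part contributes the same order, by (G2) given the factors and the pilots.
\item The $G$ part contributes $O_\PP(\ell^{-1/2})$, by Cauchy--Schwarz and Step 2.
\end{itemize}
Since $v\asymp d/n\gtrsim\theta_G^{-2}$, the second sum is $O_\PP(\theta_G^{-1/2}+\ell^{-1/2})\sqrt v\,|\hat W|=o_\PP(\hat R^{1/2})$. Together with \eqref{eq:loss} and \eqref{eq:norm}, this proves (i).

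\paragraph{Step 5: finitely many lags suffice.} Let $y_t$ be $f_t$ plus independent white noise of variance $\sigma^2$, and let $\mathbf y_t$ be its stacked version. Put $s=J^\top(K+\sigma^2I)^{-1}\mathbf y_t$ and $H_L=(\EE ss^\top)^{-1}$. This is the error covariance in predicting $y_t$ from $L$ leads and lags. By Lemma~\ref{lem:dual} there is a filter $W$ with
\begin{equation}\label{eq:oracle}
\T\{W(K+\sigma^2I)J\}=I,\qquad \beta^2\|W_0\|_\diamond^2+v\tr\{W(K+\sigma^2I)W^\top\}=R(\Gamma,H_L).
\end{equation}
In case (ii), $H_L=H$ and $W_h=0$ for $h\ne0$.

In case (iii), let $\Phi_y$ be the spectral density of $y_t$. By Kolmogorov's interpolation formula \citep{Roz67}, the error in predicting $y_t$ from all other dates in $\mathbb Z$ has transfer function $H_\infty\Phi_y^{-1}$ and covariance $H_\infty$, where $H_\infty^{-1}$ is the average of $\Phi_y^{-1}$. Conditioning on more dates reduces the error, so $H_\infty\preceq H$.

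After whitening by $\Gamma$, the density $\Phi_y$ is Lipschitz and bounded above and below, with constants depending only on $\kappa$. The Fej\'er means of the transfer function have constant term $I$ and converge uniformly at a rate depending only on $\kappa$. Hence $H_L\preceq(1+\epsilon_L)H$, where $\epsilon_L\to0$ as $L\to\infty$.

It follows that $S_C(H_L)\preceq(1+\epsilon_L)S_C(H)$. Also $S_C(H)\preceq\T(H)$, by a Schur complement in the positive semidefinite matrix $\T\big(\begin{smallmatrix}H&C^\top\\ C&CH^{-1}C^\top\end{smallmatrix}\big)$. Thus $\bar\Gamma-S_C(H)\succeq c_0\bar\Gamma$, and for large $L$ formula \eqref{eq:forms} gives
\begin{equation}\label{eq:RL}
R(\Gamma,H_L)\le\frac{R}{1-\epsilon_L/c_0},\qquad R\le\frac{v\tr\bar\Gamma^{-1}}{c_0}\lesssim\frac v{\tr\Psi_\ell},
\end{equation}
with a constant that does not depend on $L$.

\paragraph{Step 6: proof of (ii) and (iii).} By \eqref{eq:Rstar}, $\ell\sqrt R\to0$. In both cases we can therefore use Assumption~\ref{as:sep} at a level $\ell\ll\lambda\ll R^{-1/2}$. Define $W_h'=W_h\Pi$ from the filter in \eqref{eq:oracle}. Then
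\[
\cN(W')^2\le(1+\ell/\lambda)R(\Gamma,H_L),\qquad
\T(W'KJ)=I-\T\{W_0(\sigma^2I+\Pi^\perp\Cov f_t)\}=I+o(1).
\]

In case (ii), the left side of the second constraint is zero at $W'$. In case (iii), by \eqref{eq:K} and \eqref{eq:RL}, it is bounded by a constant independent of $L$, with probability tending to one. It is then at most $L/2$ once $L$ is large.

By \eqref{eq:cancel} and \eqref{eq:Rstar}, $\mathcal C(W')=O(1)$, so \eqref{eq:stab} gives $\T(W'\hat KJ)=I+o_\PP(1)$. With probability tending to one, $(O\otimes I)W'$ is therefore feasible for some $O=I+o_\PP(1)$. We conclude that $\hat R\le(1+o_\PP(1))R(\Gamma,H_L)$. This is (ii), and with \eqref{eq:RL} it gives (iii). \qed

\end{document}
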